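# Ellipticity Measurement without a Known Centroid and the Optimal Trade-Off between Bias and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tessore & Bridle derived an unbiased ellipticity estimator from unweighted image moments, which requires the true centroid of the source and has infinite variance. We derive an exactly unbiased estimator that needs no centroid and allows any non-singular noise covariance, and show that it is unique. We then find, including the leading constant in the exponent, the least bias that is compatible with a finite variance $V$. For sources above a signal-to-noise limit $d$, it is $\exp[-(a+o(1))\,d^{1/2}(\frac12\ln V)^{3/4}]$ as $V\to\infty$, and $\exp[-(\kappa+o(1))\,d^2]$ as $d\to\infty$. The universal constants $1.47<a<1.88$ and $4.74<\kappa<7.17$ are determined by an extremal problem in the plane. The same estimators measure the mean ellipticity of $N$ sources with error $\exp[-(a+o(1))\,d^{1/2}(\frac12\ln N)^{3/4}]$. This is faster than the unbiased estimator converges, and no method based on these moments can improve the exponent.

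## 1 Introduction

Cosmic shear is inferred by averaging the shapes of very many faint galaxies, and a systematic error in the individual shapes survives the average. Pixel noise causes two such errors. The shape is a non-linear function of the data, which leads to noise bias (Refregier et al. 2012; Melchior & Viola 2012). It is also measured about a centre that is itself noisy, which leads to centroid bias (Bernstein & Jarvis 2002; Herbonnet et al. 2017). Surveys usually deal with both by calibrating the response to shear (e.g. Huff & Mandelbaum 2017). Here we ask how far they can be removed from the ellipticity itself.

If $Q$ is the $2\times2$ matrix of second central moments of a source, its ellipticity is

$$
\epsilon=\frac{Q_{11}-Q_{22}+2\mathrm i\,Q_{12}}{Q_{11}+Q_{22}+2\sqrt{\det Q}}\;. \tag{1}
$$

For randomly oriented sources, its mean is the reduced shear (Seitz & Schneider 1997).

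Building on Tessore (2017), Tessore & Bridle (2018, hereafter TB) reduced the measurement of (1) to a problem about three independent normal variables, assuming that the centroid is known. They found an unbiased estimator, and observed that its variance is infinite. Wiegand & Nadarajah (2019) then proposed scaled, censored and mixed estimators, and compared them in simulations. To our knowledge, it has remained open whether an unbiased estimator exists without the centroid, and how small the bias of a finite-variance estimator can be.

Related questions have been studied in statistics. Voinov (1985) gave an unbiased estimator for the inverse of a positive normal mean. Andrews & Armstrong (2017) applied it to instrumental variables, where it has no moments beyond the first. Polyanskiy & Wu (2019) showed that the best error for a population average is governed by a bias–variance problem for one observation, which they solved in several examples by complex analysis. Kang, Polyanskiy & Teh (2026) gave upper bounds for analytic functions of bounded normal means, and Lu (2026) expressed an optimal exponent in linear regression through a harmonic potential.

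Section 2 sets up the moments without reference to a centroid, and Section 3 writes the ellipticity as an average of logarithms and ratios of normal means. This leads to the unbiased estimator (16) in Section 4. Section 5 contains the least bias at given variance, (32)–(34), and the best accuracy for a sample of sources, (37)–(38). Sections 6 and 7 give a discussion and conclusions. Two technical proofs are in the appendices.

## 2 Distribution of the Raw Moments

### 2.1 Signal

Fix any origin, and let $\mathbf v=(1,x,y)^{\mathrm T}$. The raw moments of a source with surface brightness $I$ form a positive definite matrix $\theta$, which determines the central moments,

$$
\theta=\int I\,\mathbf v\mathbf v^{\mathrm T}\,\mathrm dx\,\mathrm dy=\begin{pmatrix}m_0&\mathbf m^{\mathrm T}\\ \mathbf m&M\end{pmatrix},\qquad Q=M-\frac{\mathbf m\mathbf m^{\mathrm T}}{m_0}\;. \tag{2}
$$

The point-spread function (PSF) and the pixel window act as a convolution with a normalised kernel. We may take the kernel to be centred, since an offset only translates the source. If its second moments are $Q_P$, the convolution adds $m_0Q_P$ to $M$ and leaves $m_0$ and $\mathbf m$ unchanged.

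### 2.2 Noise

Let $D_k$ be the value of the pixel at $\mathbf v_k$, and let $w_k$ be a fixed mask covering the source. Like TB, we neglect the error of replacing integrals by pixel sums, and take the noise to be Gaussian with known covariance. Then

$$
W=\sum_k w_kD_k\left[\mathbf v_k\mathbf v_k^{\mathrm T}-\begin{pmatrix}0&0\\0&Q_P\end{pmatrix}\right] \tag{3}
$$

is a normal random symmetric matrix with mean $\theta$ and known covariance. The covariance is non-singular if that of the pixels is, provided the selected pixels do not all lie on one conic.

If the centroid is known, one observes instead a normal $2\times2$ matrix $W$ with mean $\theta=Q$. We treat both cases together. From now on, $W$ is a normal symmetric $n\times n$ matrix, $n\in\{2,3\}$, with unknown positive definite mean $\theta$ and any known non-singular covariance.

An estimator is a complex-valued function $T$ of $W$, and $\operatorname{Var}T=\operatorname E|T-\operatorname ET|^2$. The letter $C$ denotes positive constants that depend only on the covariance of $W$ and on any subscripts shown.

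### 2.3 Signal-to-Noise Ratio

For symmetric $A$, write $A\cdot W=\operatorname{tr}(AW)$. Let $\sigma(A)$ be its standard deviation, and $\sigma(A,A')$ its covariance with $A'\cdot W$. We define the signal-to-noise ratio as the significance of the weakest moment that is known to be positive,

$$
\rho(\theta)=\min_{A\succeq0,\ A\ne0}\frac{A\cdot\theta}{\sigma(A)}\;,\qquad \Theta_d=\{\theta:\rho(\theta)\ge d\}\;. \tag{4}
$$

We always take the limit $d$ to be at least 1.

In the model of TB, the Stokes parameters $u,v,s$ are observed independently with variances $\sigma^2,\sigma^2,2\sigma^2$. The quotient in (4) is then $(s+\alpha u+\beta v)/(\sigma\sqrt{2+\alpha^2+\beta^2})$ with $\alpha^2+\beta^2\le1$, so that

$$
\rho=\frac{s-\sqrt{u^2+v^2}}{\sqrt3\,\sigma}=\frac{(1-|\epsilon|)^2}{\sqrt3\,(1+|\epsilon|^2)}\,\frac s\sigma\;. \tag{5}
$$

## 3 Structure of the Ellipticity

### 3.1 Reduction to Logarithms and Ratios

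Let $\varphi$ be uniform on $[0,2\pi)$, let $\omega$ be independent and uniform on the unit sphere of $\mathbb R^3$, and denote the average over both by $\langle\,\cdot\,\rangle$. Put $\mathbf n=(\cos\varphi,\sin\varphi)^{\mathrm T}$. By (1),

$$
\mathbf n^{\mathrm T}Q\mathbf n=\frac{\operatorname{tr}Q}{2(1+|\epsilon|^2)}\,\big|1+\epsilon\,\mathrm e^{-2\mathrm i\varphi}\big|^2 .
$$

Since $|\epsilon|<1$, the logarithm can be expanded in a power series, which gives

$$
\epsilon=\big\langle \mathrm e^{2\mathrm i\varphi}\ln \mathbf n^{\mathrm T}Q\mathbf n\big\rangle\;. \tag{6}
$$

For $n=2$, the argument of the logarithm is linear in $\theta$, and we set $A=\mathbf n\mathbf n^{\mathrm T}$ and $J=0$.

For $n=3$, one more step is needed. With $\mathbf e_0=(1,0,0)^{\mathrm T}$ and $\mathbf e_\varphi=(0,\cos\varphi,\sin\varphi)^{\mathrm T}$, set

$$
J=\mathbf e_0\mathbf e_0^{\mathrm T}+\mathbf e_\varphi\mathbf e_\varphi^{\mathrm T},\qquad
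2A=J+\omega_1(\mathbf e_0\mathbf e_0^{\mathrm T}-\mathbf e_\varphi\mathbf e_\varphi^{\mathrm T})+\omega_2(\mathbf e_0\mathbf e_\varphi^{\mathrm T}+\mathbf e_\varphi\mathbf e_0^{\mathrm T})\;. \tag{7}
$$

Let $\lambda_-\le\lambda_+$ be the eigenvalues of the quadratic form $\theta$ restricted to the plane of these two vectors. Their sum is $J\cdot\theta$, and by (2) their product is $m_0\,\mathbf n^{\mathrm T}Q\mathbf n$.

The projection of $\omega$ on any axis is uniform on $[-1,1]$. For fixed $\varphi$, the value $A\cdot\theta$ is therefore uniform on $[\lambda_-,\lambda_+]$. Direct integration gives

$$
\frac1{\lambda_+-\lambda_-}\int_{\lambda_-}^{\lambda_+}\Big(2\ln t-\frac{\lambda_-+\lambda_+}{t}\Big)\mathrm dt=\ln(\lambda_-\lambda_+)-2\;, \tag{8}
$$

with the obvious limit for equal eigenvalues. The right-hand side is the logarithm in (6), up to a term that is independent of $\varphi$ and drops out of the average.

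For either value of $n$, we now remove the correlation between $J\cdot W$ and $A\cdot W$, as in Marsaglia (1965) and Tessore (2017). The variables

$$
\xi=\frac{A\cdot W}{\sigma(A)}\;,\qquad \eta=\frac{(J-cA)\cdot W}{\sigma(A)}\;,\qquad c=\frac{\sigma(A,J)}{\sigma(A)^2} \tag{9}
$$

are independent and normal for each $(\varphi,\omega)$, and $\xi$ has unit variance. Call their means $\mu$ and $\nu$. Then (6) and (8) become

$$
\epsilon=\epsilon_0+\Big\langle \mathrm e^{2\mathrm i\varphi}\Big[(n-1)\ln\mu-\frac\nu\mu\Big]\Big\rangle\;, \tag{10}
$$

where $\epsilon_0=\langle \mathrm e^{2\mathrm i\varphi}[(n-1)\ln\sigma(A)-c]\rangle$ is a known constant.

Each $A$ is positive semi-definite with unit trace. Hence $\sigma(A)$, $1/\sigma(A)$, $c$ and $\operatorname{Var}\eta$ are bounded. Moreover,

$$
\mu\ge\rho\;,\qquad \big\langle|\nu|/\mu^2\big\rangle\le C/\rho\;. \tag{11}
$$

The first bound follows from (4). The second is trivial for $n=2$, where $\nu=0$. For $n=3$ we have $|\nu|\le C(\lambda_-+\lambda_+)$, and the average of $(A\cdot\theta)^{-2}$ over $\omega$ is $1/(\lambda_-\lambda_+)$. Finally, $\lambda_-\ge\rho/C$, because $\lambda_-$ is one of the values of $A\cdot\theta$.

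### 3.2 The Branch Point

All our lower bounds come from the square root in (1). To isolate it, let $\mathbf e$ be the last coordinate vector, and put $A_0=\mathbf e\mathbf e^{\mathrm T}/\sigma(\mathbf e\mathbf e^{\mathrm T})$ and $\theta_0=\mathbb 1-\mathbf e\mathbf e^{\mathrm T}$. Define the symmetric matrix $\theta_1$ by $A\cdot\theta_1=\sigma(A,A_0)$ for all symmetric $A$. The Gaussian likelihood ratio gives

$$
\operatorname E_{\theta+z\theta_1}[T]=\operatorname E_\theta\big[T\,\mathrm e^{zG-z^2/2}\big]\;, \tag{12}
$$

where $G=A_0\cdot(W-\theta)$ is standard normal.

Take any $A\succeq0$ with $\sigma(A)=1$, and let $\tau=A\cdot\theta_0\ge0$. Such matrices are bounded, so by positivity all entries except $A_{nn}$ are $O(\sqrt\tau)$. The normalisation then forces $A=A_0+O(\sqrt\tau)$, and

$$
1-\sigma(A,A_0)=\tfrac12\sigma(A-A_0)^2\le C\tau .
$$

Thus $A\cdot(\theta_0+t\theta_1)\ge t+\tau(1-Ct)$ for $t>0$, with equality at $A=A_0$. For a small constant $t_0>0$, it follows that

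$$
\rho(\theta_0+t\theta_1)=t\;,\qquad 0<t\le t_0\;. \tag{13}
$$

Along this line, $Q$ is holomorphic near $t=0$, where it equals $\operatorname{diag}(1,0)$, and $\det Q=\sigma(\mathbf e\mathbf e^{\mathrm T})\,t+O(t^2)$. The ellipticity is therefore a holomorphic function of $\sqrt t$, with value 1 and non-zero derivative at the origin. Its even and odd parts give

$$
\epsilon(\theta_0+t\theta_1)=\epsilon_+(t)+\sqrt t\;\epsilon_-(t)\;. \tag{14}
$$

We reduce $t_0$ so that $\epsilon_+$, $\epsilon_-$ and $1/\epsilon_-$ are holomorphic on $|t|\le t_0$, and $|\epsilon|\ge\frac12$ for $0<t\le t_0$. Note that multiplying $\theta$ by a positive number multiplies $\rho$ by that number and does not change $\epsilon$.

## 4 The Unbiased Estimator without a Centroid

### 4.1 Derivation of the Estimator

Consider the function

$$
L(x)=\int_0^\infty\big(\mathrm e^{-k}-\mathrm e^{-kx-k^2/2}\big)\frac{\mathrm dk}k\;,\qquad
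L'(x)=\sqrt{\frac\pi2}\;\mathrm e^{x^2/2}\operatorname{erfc}\frac x{\sqrt2}\;, \tag{15}
$$

whose derivative is the estimator of Voinov (1985). Since $\operatorname E[\mathrm e^{-k\xi-k^2/2}]=\mathrm e^{-k\mu}$, we have $\operatorname EL'(\xi)=1/\mu$, and Frullani's integral gives $\operatorname EL(\xi)=\ln\mu$.

The expected modulus of the bracket in (15) is $O(k)$ for $k\le1$, and at most $\mathrm e^{-k}+\mathrm e^{-k\mu}$ otherwise. These bounds are uniform for $\mu$ in compact subsets of $(0,\infty)$. The expectation can therefore be exchanged both with the integral and with the average in (10). By the independence of $\xi$ and $\eta$, *the estimator*

$$
\hat\epsilon=\epsilon_0+\big\langle \mathrm e^{2\mathrm i\varphi}\big[(n-1)L(\xi)-\eta\,L'(\xi)\big]\big\rangle \tag{16}
$$

*is integrable and exactly unbiased for every positive definite $\theta$.* For $n=3$, it uses no knowledge of the centroid or flux.

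A normal location family is complete on any open set of means, so (16) is the only unbiased function of $W$, up to null sets. In particular, it reduces to the estimator of TB in their model.

### 4.2 Performance of the Estimator

Suppose that $\hat\epsilon$ had a finite absolute moment of order greater than one at some $\theta$. Gaussian likelihood ratios have moments of all orders, so Hölder's inequality would make its mean an entire function of $\theta$. This contradicts (14). *All absolute moments of order greater than one are therefore infinite, for every source.*

The sample mean converges correspondingly slowly. Let $\hat\epsilon_1,\hat\epsilon_2,\dots$ be independent estimates for sources with the same $\theta=(d/t_0)\,\theta_0+d\,\theta_1$, which has $\rho=d$. Fix $d'>d$ and put $r_N=\exp(-d'\sqrt{2\ln N})$.

Suppose that, with positive probability, the error of the sample mean is at most $r_N$ for all large $N$. On that event $|\hat\epsilon_N|\le3Nr_N$ eventually, so the second Borel–Cantelli lemma gives $\sum_N\Pr(|\hat\epsilon|>3Nr_N)<\infty$. The increasing function $\chi(y)=y\exp(d'\sqrt{2\ln_+y})$ satisfies $\chi(3Nr_N)\le3N$ for large $N$, and hence $\operatorname E\chi(|\hat\epsilon|)<\infty$.

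For $0<r<d'$, distinguishing whether or not $r|G|\le d'\sqrt{2\ln_+|\hat\epsilon|}$ gives

$$
|\hat\epsilon|\,\mathrm e^{r|G|}\le\chi(|\hat\epsilon|)+\exp\Big(\frac{r^2G^2}{2d'^2}+r|G|\Big) .
$$

The right-hand side is integrable. The mean (12) is then holomorphic for $|\operatorname{Re}z|<d'$, although (14) has a branch point at $z=-d$. This contradiction shows that, *for every $d'>d$, almost surely*

$$
\Big|\frac1N\sum_{j=1}^N\hat\epsilon_j-\epsilon\Big|>\exp\big(-d'\sqrt{2\ln N}\big)\quad\text{for infinitely many }N. \tag{17}
$$

## 5 Estimators with Finite Variance

### 5.1 Generic Form

Call an entire function $g$ *tame* if $g(z)=O(\mathrm e^{\gamma|z|^2/2})$ for some $\gamma<1$. Following Stefanski (1989), we associate with it the function $\hat g(x)=\operatorname E\,g(x+\mathrm iG')$, where $G'$ is standard normal.

Cauchy's estimates allow the series $g(\mu+z)=\sum g_kz^k$ to be integrated term by term. This gives $\hat g(\mu+x)=\sum g_k\mathit{He}_k(x)$. Orthogonality of the Hermite polynomials then yields $\operatorname E\hat g(\xi)=g(\mu)$, and the isometry of Bargmann (1961),

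$$
\operatorname E|\hat g(\xi)|^2=\sum_k k!\,|g_k|^2=\frac1\pi\int|g(\mu+z)|^2\,\mathrm e^{-|z|^2}\mathrm d^2z\equiv\|g(\mu+\cdot)\|^2 . \tag{18}
$$

We need two properties of this norm. Taking the primitive that vanishes at zero does not increase it, as the series shows. Also, multiplication by $z$ is adjoint to differentiation, so for real $\mu$,

$$
\|(\mu+z)g\|^2=\|\mu g+g'\|^2+\|g\|^2\ge\|g\|^2 .
$$

Now let $p$ be a tame function such that, for some $b>0$ and $K\ge1$,

$$
p(0)=1\;,\qquad |p(\mu)|\le \frac b\mu\;,\qquad\|p(\mu+\cdot)\|\le \frac K{\mu^3}\qquad(\mu\ge d)\;. \tag{19}
$$

As in the classical polynomial approximation of $1/z$, we use $p$ as a residual. Define the tame function $f$ and its primitive $F$ by

$$
f(z)=\frac{1-p(z)}z\;,\qquad F(\mu)=\ln\mu+\int_\mu^\infty\frac{p(t)}t\,\mathrm dt\quad(\mu\ge d)\;. \tag{20}
$$

Let $\hat\epsilon_p$ be the estimator (16) with $L,L'$ replaced by $\hat F,\hat f$. We have $|F(\mu)-\ln\mu|\le b/\mu$ and $|f(\mu)-1/\mu|\le b/\mu^2$, so (10) and (11) give

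$$
|\operatorname E\hat\epsilon_p-\epsilon|\le Cb\qquad\text{on }\Theta_d\;. \tag{21}
$$

For the variance, let $\ell$ be the derivative of $\epsilon$ at $\theta$, applied to $W-\theta$. Then $\Lambda=\operatorname E|\ell|^2$ is the Cramér–Rao bound for unbiased estimation of $\epsilon$. Writing $G=\xi-\mu$ and differentiating (10),

$$
\ell=\big\langle \mathrm e^{2\mathrm i\varphi}\big[(n-1)G/\mu-(\eta-\nu)/\mu+\nu G/\mu^2\big]\big\rangle ,
$$

so that $\sqrt\Lambda\le C/\rho$ by (11). The difference $\hat\epsilon_p-\operatorname E\hat\epsilon_p-\ell$ is the average of $\mathrm e^{2\mathrm i\varphi}$ times

$$
(n-1)\Big[\hat F(\xi)-F(\mu)-\frac G\mu\Big]-(\eta-\nu)\Big[\hat f(\xi)-\frac1\mu\Big]-\nu\Big[\hat f(\xi)-f(\mu)+\frac G{\mu^2}\Big].
$$

All three brackets are controlled by the identity

$$
f(\mu+z)-\frac1\mu+\frac z{\mu^2}=\frac{z^2}{\mu^3}-\frac{z^3/\mu^3+p(\mu+z)}{\mu+z}\;. \tag{22}
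$$

The last quotient is entire because $p(0)=1$, and its norm is at most that of its numerator. The norm of (22) is thus at most $(\sqrt2+\sqrt6+K)/\mu^3\le5K/\mu^3$.

The third bracket corresponds to (22) with its constant term removed, so its root mean square is at most $5K/\mu^3$. The second has root mean square $\|f(\mu+\cdot)-1/\mu\|\le6K/\mu^2$, and is independent of $\eta$. The first corresponds to the primitive of the second, and obeys the same bound. Minkowski's inequality and (11) now give

$$
\Big|\sqrt{\operatorname{Var}\hat\epsilon_p}-\sqrt\Lambda\Big|\le \frac{CK}{\rho^2}\qquad\text{on }\Theta_d\;. \tag{23}
$$

### 5.2 The Extremal Function

By (19), we want $p$ to be small on a half-line, with limited Gaussian growth away from it. Since $\ln|p|$ is subharmonic, this suggests an extremal problem. Let $S=(-\infty,0]$ and $q(w)=1+\frac12\operatorname{dist}(w,S)^2$, and define

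$$
U(w)=\sup\{u(w):\ u\text{ subharmonic on }\mathbb C,\ \ u\le q,\ \ u\le0\text{ on }S\}\;. \tag{24}
$$

This function has no free parameters. Let $U_R$ be the same supremum for functions on the disc $|w|<R$, and put $a_0=(128/27)^{1/4}$. Appendix A proves the following.

- **(U1)** $U$ is subharmonic, $0\le U\le q$, and $U\le2\operatorname{dist}(w,S)^{1/2}$ within distance 1 of $S$.
- **(U2)** For $x>0$, $U(x)$ is continuous and at least $a_0\sqrt x$. It increases strictly from 0 to 1 on an interval $[0,x_*]$.
- **(U3)** $U(x)/\sqrt x$ has a limit as $x\downarrow0$.
- **(U4)** $U_R/U\to1$ uniformly on $(0,x_*]$ as $R\to\infty$.

It also bounds the two constants that enter our results,

$$
a=\lim_{x\downarrow0}\frac{U(x)}{\sqrt x}\in\Big[a_0,\frac{4a_0}\pi\Big]\subset(1.47,1.88)\;,\qquad \kappa=\frac1{x_*^2}\in(4.74,7.17)\;. \tag{25}
$$

For $B\ge\kappa d^2$, we write

$$
\Psi(d,B)=B\,U\big(d/\sqrt B\big)\;,\qquad\text{so that}\qquad a_0\,d^{1/2}B^{3/4}\le\Psi\le B\;. \tag{26}
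$$

In particular, $\ln B=o(\Psi)$ as $B\to\infty$, uniformly in $d$.

### 5.3 Derivation of the Optimal Estimator

We use the following case of the $L^2$ extension theorem (Ohsawa & Takegoshi 1987; Ohsawa 1988). For every subharmonic $\psi$ on $\mathbb C$ with $\psi(0)>-\infty$, there is an entire function $P$ with $P(0)=1$ and

$$
\int\frac{|P(z)|^2\,\mathrm e^{-2\psi(z)}}{(1+|z|^2)^2}\,\mathrm d^2z\le C\,\mathrm e^{-2\psi(0)}\;, \tag{27}
$$

where $C$ is an absolute constant.

Fix $0<\gamma<1$ and $B\ge\kappa d^2$, and take $\psi(z)=\gamma B\,U\big((d-z)/\sqrt B\big)$, so that $\psi(0)=\gamma\Psi$. Let $\Delta(z)$ be the distance from $z$ to $[d,\infty)$. By (U1), $\psi\le\gamma(B+\Delta^2/2)$ everywhere, and $\psi\le2$ where $\Delta\le B^{-2}$.

Apply the mean value inequality for $|P|^2$ on discs of radius $B^{-2}$ and 1, respectively. For $\mu\ge d$ and complex $z$, this gives

$$
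\begin{aligned}
|P(\mu)|&\le CB^2(1+\mu^2)\,\mathrm e^{-\gamma\Psi},\\
|P(\mu+z)|&\le C(1+\mu^2)(1+|z|^2)\,\mathrm e^{\gamma(B-\Psi)+\gamma(|z|+1)^2/2}.
\end{aligned}
$$

Hence $p(z)=\mathrm e^{-z}P(z)$ is tame and satisfies (19) with $b=CB^2\mathrm e^{-\gamma\Psi}$ and $K=C_\gamma\mathrm e^{\gamma(B-\Psi)}$. By (21) and (23), *the resulting estimator satisfies, for every source in $\Theta_d$,*

$$
|\operatorname E\hat\epsilon_p-\epsilon|\le CB^2\,\mathrm e^{-\gamma\Psi}\;,\qquad
\Big|\sqrt{\operatorname{Var}\hat\epsilon_p}-\sqrt\Lambda\Big|\le \frac{C_\gamma\,\mathrm e^{\gamma(B-\Psi)}}{\rho^2}\;. \tag{28}
$$

There is also an elementary choice that loses only a constant factor in the exponent,

$$
p(z)=\mathrm e^{-z}\,\frac{\cos\big(k\sqrt{z-d}\big)}{\cosh\big(k\sqrt d\big)}\;,\qquad k=\gamma a_0B^{3/4}\;. \tag{29}
$$

The cosine is entire. By the first paragraph of Appendix A, its modulus is at most $\mathrm e^{k\sqrt\Delta}\le\mathrm e^{\gamma(B+\Delta^2/2)}$. For $B\ge a_0^4d^2$, this choice therefore satisfies (28) with $\Psi$ replaced by $a_0d^{1/2}B^{3/4}$. Its estimator has finite moments of every order, because $\hat F$ and $\hat f$ grow at most exponentially.

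### 5.4 The Least Possible Bias

The exponent in (28) cannot be improved. Consider the sources

$$
\mathcal I=\{B\theta_0+\mu\theta_1:\ d\le\mu\le t_0B\},
$$

which lie in $\Theta_d$ by (13). Appendix B proves that for each $\delta>0$, all sufficiently large $B$, all $1\le d\le\sqrt{B/\kappa}$, every $b>0$ and every estimator $T$,

$$
|\operatorname ET-\epsilon|\le b\ \text{ and }\ \operatorname E|T|^2\le b^2\mathrm e^{2B}\ \text{ on }\mathcal I
\quad\Longrightarrow\quad \ln\frac1b\le(1+\delta)\,\Psi(d,B)\;. \tag{30}
$$

For $V\ge1$, let $b_*(d,V)$ be the infimum of $\sup_{\Theta_d}|\operatorname ET-\epsilon|$ over all estimators with $\operatorname{Var}T\le V$ throughout $\Theta_d$. Define $B\ge\kappa d^2$ by

$$
B-\Psi(d,B)=\tfrac12\ln V\;. \tag{31}
$$

By (U2), the left-hand side increases continuously and strictly from zero to infinity. There is thus a unique solution, and $B\to\infty$ as $d+V\to\infty$.

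For this $B$, the estimator (28) has standard deviation at most $C_\gamma V^{\gamma/2}/d$. This is below $\sqrt V$ once $d+V$ is large. As $\gamma<1$ is arbitrary, $\ln(1/b_*)\ge(1-o(1))\Psi$.

Conversely, fix $\delta>0$, and suppose that an estimator of variance at most $V$ has bias at most $\mathrm e^{-(1+\delta)\Psi}$. Its second moment is at most $V+4\le9V$. It therefore meets the conditions of (30) with $b=3\mathrm e^{-(1+\delta)\Psi}$ and with $B$ replaced by $B+\delta\Psi$. Writing $x=d/\sqrt B$, we obtain

$$
1-o(1)\le\frac{\Psi(d,B+\delta\Psi)}{(1+\delta)\Psi}=\frac{1+\delta U(x)}{1+\delta}\;\frac{U\big(x/\sqrt{1+\delta U(x)}\big)}{U(x)}\;.
$$

By (U2), the right-hand side is continuous and less than 1 on $(0,x_*]$. By (U3), it tends to $1/(1+\delta)$ as $x\downarrow0$. It is hence bounded away from 1, which is a contradiction for large $B$.

This proves our main result. *With or without a known centroid, and for any fixed non-singular covariance, the least bias is*

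$$
b_*(d,V)=\exp\big[-(1+o(1))\,\Psi(d,B)\big]\qquad\text{as }d+V\to\infty,\quad d,V\ge1, \tag{32}
$$

*where $B$ solves (31).*

If $d^2=o(\ln V)$, then $x\to0$ and $B\sim\frac12\ln V$. If $\ln V=o(d^2)$, then $x\to x_*$. The two limits of (32) are thus

$$
b_*=\exp\big[-(a+o(1))\,d^{1/2}\big(\tfrac12\ln V\big)^{3/4}\big]\qquad\text{if }d^2=o(\ln V)\;, \tag{33}
$$

$$
b_*=\exp\big[-(\kappa+o(1))\,d^2\big]\qquad\text{if }\ln V=o(d^2)\;. \tag{34}
$$

The elementary choice (29) achieves these with $a$ replaced by $a_0\ge\pi a/4$, and $\kappa$ by $128/27$.

The bias (34) costs nothing in variance at leading order. Setting $B=\kappa d^2$ in (28) gives, for every $\gamma<1$ and $d\ge1$, an estimator with

$$
|\operatorname E\hat\epsilon_p-\epsilon|\le Cd^4\,\mathrm e^{-\gamma\kappa d^2}\;,\qquad\Big|\sqrt{\operatorname{Var}\hat\epsilon_p}-\sqrt\Lambda\Big|\le \frac{C_\gamma}{\rho^2}\qquad\text{on }\Theta_d\;. \tag{35}
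$$

When the flux of a given source is increased, $\sqrt\Lambda$ is proportional to $1/\rho$. The ratio of the variance to the Cramér–Rao bound therefore tends to one.

### 5.5 The Mean Ellipticity of a Sample

Let $N$ sources be drawn independently from an unknown distribution $\Pi$ on $\Theta_d$, and observed with independent noise of the same covariance. The best attainable error for their population mean is

$$
\mathcal R(d,N)=\inf_{\hat m}\ \sup_\Pi\Big(\operatorname E\Big|\hat m-\int\epsilon\,\mathrm d\Pi\Big|^2\Big)^{1/2}, \tag{36}
$$

where $\hat m$ may be any function of $W_1,\dots,W_N$. We always have $\mathcal R\ge N^{-1/2}/C$. Indeed, for a mixture of two sources with $\epsilon=0$ and $\epsilon=\frac12$, the task is at least as hard as estimating a binomial proportion.

Put $B=\frac12\ln N$, and suppose first that $\kappa d^2\le B$. The sample mean of the estimator (28) has error at most

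$$
CB^2\mathrm e^{-\gamma\Psi}+C_\gamma\,\mathrm e^{-B+\gamma(B-\Psi)}\le C_\gamma B^2\mathrm e^{-\gamma\Psi}.
$$

For the converse, we use Theorem 1 and Proposition 4 of Polyanskiy & Wu (2019). Their hypotheses hold for the set of all distributions on the compact segment $\mathcal I$, with the weak topology and bounded continuous estimators. In this setting they give the following. If $h$ is real and continuous on $\mathcal I$, and $\mathcal R_h$ is the minimax root mean square error for its population mean, then

$$
\inf_T\ \sup_{\theta\in\mathcal I}\Big[|\operatorname E_\theta T-h(\theta)|+\sqrt{\operatorname{Var}_\theta T/N}\Big]\le(1+\sqrt{\mathrm e})\,\mathcal R_h\;.
$$

Applying this to the real and imaginary parts of $\epsilon$, we obtain a single-source estimator with bias at most $6\mathcal R$ and standard deviation at most $6\sqrt N\mathcal R$ on $\mathcal I$. Since $\sqrt N\mathcal R\ge1/C$, it meets the conditions of (30) with $b=C\mathcal R$. The upper and lower exponents therefore agree.

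If instead $\kappa d^2\ge B$, then $N^{-1/2}/C\le\mathcal R(d,N)\le\mathcal R(\sqrt{B/\kappa},N)=N^{-1/2+o(1)}$. Altogether, *as $N\to\infty$, uniformly in $d\ge1$,*

$$
\ln\frac1{\mathcal R(d,N)}=(1+o(1))\,B\,U\Big(\min\Big\{\frac d{\sqrt B},x_*\Big\}\Big)\;,\qquad B=\tfrac12\ln N\;. \tag{37}
$$

For fixed $d$, this is

$$
\mathcal R(d,N)=\exp\big[-(a+o(1))\,d^{1/2}\big(\tfrac12\ln N\big)^{3/4}\big]\;. \tag{38}
$$

The power of $\ln N$ is $3/4$, whereas (17) limits the unbiased estimator to $1/2$.

The result also locates a sharp threshold. Fix $\delta>0$. If $2\kappa d^2\le(1-\delta)\ln N$, then by (37) the error exceeds $N^{-1/2}$ by a positive power of $N$.

If $2\kappa d^2\ge(1+\delta)\ln N$, take the estimator (35) with $\gamma(1+\delta)>1$. Its bias is $o(N^{-1/2})$ and its variance tends to zero. Its sample mean then differs from that of the true ellipticities by $o(N^{-1/2})$ in root mean square, so that only shape noise remains.

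## 6 Discussion

We have removed the assumption of a known centroid, and the need to fix the covariance by adding noise. The other assumptions of TB remain, namely

1. known moments of the PSF,
2. no light from neighbouring objects,
3. negligible discretisation error,
4. a mask that contains the whole source, and
5. Gaussian noise of known covariance.

Section 5 also requires a lower limit $d$ on the true signal-to-noise ratio. A cut on the measured ratio causes selection effects, which we have not treated.

The lower bounds apply to estimators based on the moments $W$, and describe the worst case over $\Theta_d$. They are proved with strongly flattened sources, so further knowledge of the population can help. For example, a shear common to all members of an isotropic sample can be obtained from ratios of summed moments (Zhang & Komatsu 2011; Viola et al. 2014). This does not conflict with (38), which concerns the mean ellipticity of an arbitrary population.

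The results of Section 5 are asymptotic, and we have not optimised the prefactors or tested the estimators on images. The constants $a$ and $\kappa$ are determined exactly by (24), but we have only the bounds (25) for their numerical values. The optimal residual $p$ comes from an existence theorem. The explicit choice (29) is the natural starting point for applications.

## 7 Conclusion

The ellipticity of a source can be estimated without bias from its six raw moments, with no knowledge of its position. The estimator is unique and contains that of TB as a special case. Its heavy tails are a necessary consequence of the square root in the definition of the ellipticity.

A very small bias is enough to make the variance finite. The least such bias is given by (32), in terms of a single function that is the same for every noise covariance and does not depend on whether the centroid is known. Estimators of this family reach the Cramér–Rao bound for bright sources, and give the best possible exponent for the mean ellipticity of a sample.

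## Appendix A: Properties of the Extremal Function

We use standard facts about subharmonic functions (Ransford 1995). For $2\le R\le\infty$, let $\mathcal U_R$ be the family of functions that defines $U_R$, with $U_\infty=U$. The function $\operatorname{Re}\sqrt w$ is subharmonic on $\mathbb C$. Its square is $(|w|+\operatorname{Re}w)/2\le\operatorname{dist}(w,S)$. Since

$$
a_0=\min_{r>0}\frac{1+r^2/2}{\sqrt r},
$$

we have $a_0\operatorname{Re}\sqrt w\le a_0\operatorname{dist}(w,S)^{1/2}\le q$. Thus $U_R\ge a_0\operatorname{Re}\sqrt w\ge0$.

Upper bounds come from the classical estimate for a slit disc. If $u$ is subharmonic near the disc $|w-w_0|\le r$, with $u\le m$ on the disc for some $m\ge0$, and $u\le0$ on one radius, then

$$
u(w)\le\frac{4m}\pi\arctan\sqrt{\frac{|w-w_0|}r}\;. \tag{A1}
$$

Indeed, a square root maps the slit disc to the half-disc $\operatorname{Re}\zeta>0$, $|\zeta|<1$. There the function $\frac2\pi\arctan[2\operatorname{Re}\zeta/(1-|\zeta|^2)]$ is harmonic, equals 1 on the arc and 0 on the diameter, and is at most $\frac4\pi\arctan|\zeta|$. The maximum principle gives (A1).

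The upper semi-continuous regularisation of $U_R$ is subharmonic and at most $q$. It vanishes on $S$, by (A1) with $w_0\in S$ and $m=1+r^2/2$. It therefore belongs to $\mathcal U_R$ and equals $U_R$. Taking $r=1$ proves (U1), and also shows that $U_R<1$ on $|w|<\frac14$ for every $R$.

The function $U_R$ is harmonic on the open set $\{U_R<q\}\setminus S$. To see this, surround a point of the set by a closed disc that avoids $S$ and on which $\max U_R<\min q$. The Poisson modification on this disc belongs to $\mathcal U_R$ and is no smaller than $U_R$, so the two coincide.

For $\lambda\ge1$, both $U(w/\lambda)$ and $U(\lambda w)/\lambda^2$ belong to $\mathcal U_\infty$. Hence $U(x)\le U(\lambda x)\le\lambda^2U(x)$, so $U$ is continuous and non-decreasing for $x>0$. It tends to zero at the origin and is unbounded. Let $x_*$ be the largest solution of $U(x)=1$. On $(0,x_*]$ we have $U<q$, so $U$ is real analytic there. Being non-constant, it is strictly increasing. This proves (U2).

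As $R\to\infty$, the functions $U_R\ge U$ decrease to a member of $\mathcal U_\infty$, which must be $U$. On the half-disc $\operatorname{Re}\zeta>0$, $|\zeta|<\frac12$, each $U_R(\zeta^2)$ is harmonic, bounded by 1, and vanishes continuously on the diameter. It extends harmonically to $|\zeta|<\frac12$ by reflection. The case $R=\infty$ proves (U3).

These bounded harmonic functions converge locally uniformly, together with their derivatives. Therefore $U_R(x)/\sqrt x\to U(x)/\sqrt x$ uniformly on $(0,\frac1{16}]$. On $[\frac1{16},x_*]$, the convergence is uniform by Dini's theorem for upper semi-continuous functions. Since $U(x)\ge a_0\sqrt x$, this proves (U4).

Finally, $U(x)\ge a_0\sqrt x$ gives $a\ge a_0$ and $\kappa\ge a_0^4=128/27$. The estimate (A1) at $w_0=0$ with $r=\sqrt{2/3}$ gives $a\le4a_0/\pi$. With $r=2/3$, it gives $x_*\ge\frac23\tan^2(9\pi/44)>0.3735$, and so $\kappa<7.17$. These are the bounds (25).

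## Appendix B: The Lower Bound

To prove (30), we show that the mean of an estimator with very small bias would approximate a square root all the way around its branch point.

We use one consequence of (A1) twice. Let $h$ be holomorphic on $|z-z_0|\le\frac12$, with $|h|\le m\,\mathrm e^{2B}$ on the disc and $|h|\le m$ on one radius. Applying (A1) to $\ln(|h|/m)$ gives

$$
|h(z)|\le \mathrm e^{8\sqrt2/\pi}\,m\le40\,m\qquad\text{for }|z-z_0|\le B^{-2}. \tag{B1}
$$

Given $\delta$, use (U4) to fix $R\ge2$ with $U_R\le(1+\delta/2)U$ on $[0,x_*]$. Let $T$ satisfy the conditions of (30). Because $\Psi$ is large with $B$, we may assume $b\le\frac14$. Since $|\epsilon|\ge\frac12$ on $\mathcal I$, we then have $b\,\mathrm e^B\ge|\operatorname ET|\ge\frac14$.

Let $\Phi(z)$ be the mean of $T$ at $B\theta_0+z\theta_1$, continued to an entire function by (12). For complex $z$, we have $\operatorname E|\mathrm e^{zG-z^2/2}|^2=\mathrm e^{|z|^2}$. The Cauchy–Schwarz inequality, applied at the point of $[d,t_0B]$ nearest to $z$, gives

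$$
|\Phi(z)|\le b\,\mathrm e^{B+\Delta(z)^2/2}\qquad\text{for }|z|\le t_0B .
$$

On this disc, define the holomorphic function

$$
\Gamma(z)=\sqrt B\;\frac{\Phi(z)-\epsilon_+(z/B)}{\epsilon_-(z/B)}\;.
$$

By (14), the bound on the bias, and $b\,\mathrm e^B\ge\frac14$,

$$
|\Gamma(z)|\le C\sqrt B\,b\,\mathrm e^{B+\Delta(z)^2/2},\qquad |\Gamma(\mu)-\sqrt\mu|\le C\sqrt B\,b\quad(d\le\mu\le t_0B)\;. \tag{B2}
$$

We remove the square root with a differential operator that annihilates it, setting $H=2z\Gamma'-\Gamma$. Consider the disc $\mathcal D=\{|z-d|<R\sqrt B\}$. Since $d\le\sqrt B$, this disc and its unit neighbourhood lie in $|z|<t_0B$ for large $B$. Cauchy's estimate on circles of radius $B^{-1/2}$ gives

$$
|H(z)|\le C_RB^{3/2}\,b\,\mathrm e^{B+\Delta(z)^2/2}\qquad\text{on }\mathcal D .
$$

For real $\mu\ge d$ in $\mathcal D$, the function $h=\Gamma-\sqrt z$ is holomorphic on $|z-\mu|\le\frac12$, because $d\ge1$. By (B2), it satisfies the conditions of (B1) with $m=C_R\sqrt B\,b$. Cauchy's estimate then gives $|h'(\mu)|\le C_RB^{5/2}b$. As $H=2zh'-h$, we find $|H(\mu)|\le C_RB^3b$.

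With a suitable $m_1=C_RB^3b$, these two bounds on $H$ say that

$$
u(w)=\frac1B\ln\frac{|H(d-\sqrt B\,w)|}{m_1}
$$

satisfies $u\le q$ on $|w|<R$ and $u\le0$ on the part of $S$ in this disc. Hence $u\le U_R$. By the choice of $R$ and the monotonicity of $U$,

$$
|H(z)|\le m_2\equiv m_1\,\mathrm e^{(1+\delta/2)\Psi}\qquad\text{for }0\le z\le d\;. \tag{B3}
$$

On $|z|\le\frac12$ we have $\Delta^2/2\le9d^2/8\le B$, so that $|H|\le m_2\mathrm e^{2B}$. A second use of (B1) gives $|H|\le40\,m_2$ on $|z|\le B^{-2}$.

Now integrate the identity

$$
\frac{\mathrm d}{\mathrm dz}\,\frac{\Gamma(z)}{\sqrt z}=\frac{H(z)}{2z^{3/2}}
$$

along the real axis from $d$ to $B^{-2}$, once around the circle $|z|=B^{-2}$, and back to $d$. The function $\Gamma$ returns to its initial value, while the square root changes sign. Hence $2|\Gamma(d)|/\sqrt d\le CBm_2$.

On the other hand, (B2) gives $|\Gamma(d)|/\sqrt d\ge1-C\sqrt B\,b$. Together, these imply

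$$
1\le C_RB^4\,b\,\mathrm e^{(1+\delta/2)\Psi}.
$$

By (26), $\ln(C_RB^4)\le\delta\Psi/2$ for all sufficiently large $B$, uniformly in $d$. Therefore $\ln(1/b)\le(1+\delta)\Psi$, which is (30).
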